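# Withdrawing Resources to Balance Nominal and Compromised Efficiency under Log-Linear Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear learning can be made nearly optimal in singleton set cover games when agents observe one another. Hill, Collins, and Brown showed that no temperature protects it in the worst case when they cannot, and attributed this to an excess of resources. We determine what an operator who knows the game gains by also withdrawing resources, the same ones from every agent.

Suppose that each agent has at most $k$ actions and that nominal efficiency must be at least $\nu<1$. Efficiencies are stationary and are measured against the optimum before withdrawal. With temperature alone, the best guarantee on compromised efficiency is at most $1/k$, and it is zero once $\nu>1/k$. With withdrawal, it is exactly $(1-\nu)/(k-1)$ for $\nu>k/(2k-1)$. For large $k$, it is $k^{-1/2}$ up to logarithmic factors for fixed $\nu\in(1/3,1/2)$, it is $k^{-\Theta(\nu^2)}$ for fixed $\nu\in(0,2/3]$, and it is $\Theta((\ln\ln k/\ln k)^2)$ for $\nu=0$. If resource values differ by at most a constant factor, the best guarantee is $\Theta(\ln\ln k/\ln k)$ for every fixed $\nu<1$.

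## 1. Introduction

Game-theoretic methods for resource allocation rely on agents knowing which resources are already covered. With this information, marginal-contribution utilities and low-temperature log-linear learning concentrate play on optimal allocations (Blume, 1993; Marden and Shamma, 2012). Without it, equilibrium efficiency with $n$ agents can fall to $1/n$ (Grimsman et al., 2020). Other utility designs do not improve this worst case in set cover games (Singh and Brown, 2026), although the bad equilibria are fragile (Seaton and Brown, 2021).

The closest work to ours is Hill et al. (2026), which asks whether one temperature can serve both settings. It proves two results:

1. Every game has a temperature with near-optimal nominal efficiency and compromised efficiency at least some game-dependent $\delta>0$.
2. No temperature selection scheme makes $\delta$ uniform over games.

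The second proof surrounds each agent with nearly worthless resources. An operator could simply take these out of service. This suggests a question:

*If the operator may withdraw any set of resources before choosing the temperature, how large can $\delta$ be made for a required nominal efficiency?*

The operator announces one *menu* of resources and one temperature. The utility function and learning rule are unchanged, and no agent receives individual instructions. Table 1 summarizes the answer.

| Required nominal efficiency | Temperature only | Menu and temperature |
|---|---|---|
| $k/(2k-1)<\nu<1$ | $0$ | exactly $(1-\nu)/(k-1)$ |
| fixed $\nu\in(1/3,1/2)$ | $0$ | $k^{-1/2}$ up to powers of $\ln k$ |
| $\nu_1\le\nu\le2/3$ | $0$ | $k^{-\Theta(\nu^2)}$ |
| $0\le\nu\le\nu_1$ | at most $1/k$ | $\Theta(\ell^{-2})$ |

*Table 1. The best guarantee on compromised efficiency for large $k$. Here $\ell=\ln k/\ln\ln k$ and $\nu_1=1/(48\sqrt\ell)$.*

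Theorem 3.4 gives these guarantees, and they hold whichever agents lose communication. Theorem 4.1 gives the matching games. When values are comparable, Theorem 3.2 combines near-optimal nominal efficiency with compromised efficiency of order $1/\ell$, which is also tight.

This last result and the bottom row of the table remain true when $k$ counts agents. For comparison, the games of Hill et al. hold every temperature to $O(1/n)$, and uniform random choice guarantees $\Omega(n^{-1/2})$ when all values are equal (Dobzinski et al., 2014).

Other interventions include designing the communication network (Collins et al., 2026) and broadcasting a message that agents decode by an arbitrary rule (Cummings et al., 2016). Our limits do not apply to these. Removing options to help decentralized agents is familiar from Braess's paradox (Roughgarden, 2006). Our proofs adapt the degree-reduction idea of multi-round matching (Dobzinski et al., 2014), the shifting technique (Hochbaum and Maass, 1985), and the geometrically spaced degrees used in radio broadcast lower bounds (Alon et al., 1991).

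## 2. Model

### 2.1 Singleton Set Cover with Blind Agents

A game has agents $N=\{1,\dots,n\}$ and a finite resource set $\mathcal R$ with values $v(r)\ge0$. Write $v(T)=\sum_{r\in T}v(r)$. Agent $i$ selects one resource from $\mathcal A_i\subseteq\mathcal R$. The objective $W(a)$ is the total value of the distinct resources selected in profile $a$, and its maximum $W^*$ is assumed positive. The class $\mathcal G_k$ consists of games with $|\mathcal A_i|\le k$ for all $i$, where $k\ge2$.

A set $B\subseteq N$ of agents is *blind*. A blind agent assigns utility $v(r)$ to resource $r$. Every other agent uses its marginal contribution, which is $v(r)$ if no one else selects $r$ and $0$ otherwise.

Fix an optimal profile, and let $O$ be the set of positive-valued resources it covers. For each $r\in O$, designate one agent selecting $r$ as its *owner*. Owners are distinct, and $v(O)=W^*$.

### 2.2 Log-Linear Learning on a Menu

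A *design* $(S,\tau)$ consists of a menu $S\subseteq\mathcal R$ and a temperature $\tau\in(0,\infty]$. At each step, a uniformly random agent $i$ redraws its action from $\mathcal A_i\cap S$ with probabilities proportional to $e^{\text{utility}/\tau}$. An agent with $\mathcal A_i\cap S=\emptyset$ is idle. The value $\tau=\infty$ means uniform choice.

The chain is irreducible. For $B=\emptyset$, its stationary law is proportional to $e^{W(a)/\tau}$ (Blume, 1993). For $B=N$, the stationary actions are independent, with laws

$$p_i(r)=\frac{e^{v(r)/\tau}}{Z_i}\quad(r\in\mathcal A_i\cap S),\qquad Z_i=\sum_{r\in\mathcal A_i\cap S}e^{v(r)/\tau}.$$

Define the *load* $x(r)=\sum_i p_i(r)$, and set

$$F(S,\tau)=\sum_{r\in S}v(r)\min\{1,x(r)\}.$$

### 2.3 Efficiency Relative to the Original Optimum

Efficiency is the stationary expectation $E[W]$ divided by $W^*$, the optimum with all resources available. We denote it by $\mathrm{Nom}$ for $B=\emptyset$ and by $\mathrm{Com}$ for $B=N$. Its minimum over all $B$ is $\mathrm{Rob}$. For $\nu\in[0,1)$, a design is *feasible* if $\mathrm{Nom}\ge\nu$. We study

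$$\Phi_k(\nu)=\inf_{G\in\mathcal G_k}\ \sup\{\mathrm{Com}(S,\tau):\mathrm{Nom}(S,\tau)\ge\nu\}.$$

The letters $c$ and $C$ denote positive absolute constants. For $k\ge16$, we use the elementary relations

$$e\le\ell\le\ln k,\qquad 4\ell>(\ln k)^{3/4},\qquad(\ln k)^\ell=k.$$

**Lemma 2.1.** *Fix a game in $\mathcal G_k$ and a design.*

*(a) For every $B$, resource $r\in S$ is covered with probability at least $x(r)/(1+x(r))$. Hence $E[W]\ge F(S,\tau)/2$.*

*(b) If $B=\emptyset$, $\tau<\infty$, and $T\subseteq S\cap O$, then $E[W]\ge v(T)-\tau|T|\ln k$.*

*(c) If $B=\emptyset$ and $r\in\mathcal A_i\cap S$, then $\Pr[a_i=r]\le e^{v(r)/\tau}/|\mathcal A_i\cap S|$.*

*Proof:* An uncovered resource has its full value as its utility, and no resource has utility above its value. An uncovered $r$ therefore becomes covered in one step with probability at least $x(r)/n$. A covered $r$ becomes uncovered with probability at most $1/n$, since this requires its only occupant to revise. Equating the two stationary flows gives (a).

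For (b), condition on the actions of all agents except the owners of $T$. The conditional law is proportional to $e^{W/\tau}$ on at most $k^{|T|}$ profiles, one of which covers $T$. Its mean objective is $\tau\ln\sum e^{W/\tau}$ minus $\tau$ times its entropy. The first term is at least $v(T)$, and the entropy is at most $|T|\ln k$.

For (c), condition on $a_{-i}$. Every action of agent $i$ has weight at least $1$, and $r$ has weight at most $e^{v(r)/\tau}$. ∎

### 2.4 Tiered Games

The games in Section 4 must withstand every menu. We obtain them from random action sets.

**Lemma 2.2.** *Let $k$ be sufficiently large and $\varepsilon\in(0,1)$. Partition at most $k^{10}$ agents into teams and at most $k^{10}$ resources into cells. For each team $u$ and cell $K$, prescribe a degree $d=d(u,K)$ that is either $0$ or in $[\varepsilon^{-1}\ln^2k,\,|K|]$. There are action sets such that, for all $u$ and $K$:*

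*(i) every agent of $u$ has between $d/2$ and $2d$ actions in $K$;*

*(ii) if $d>0$, $T\subseteq K$, and $|T|\ge\varepsilon|K|$, then at most $|K|\ln^2k/d$ agents of $u$ have fewer than $\varepsilon d/2$ actions in $T$.*

*Proof:* Include each agent–resource pair independently with probability $d/|K|$. By Chernoff's bound, (i) fails with probability at most $2k^{20}e^{-\ln^2k/8}$.

A failure of (ii) yields $y=\lfloor|K|\ln^2k/d\rfloor+1$ agents and $y'=\lceil\varepsilon|K|\rceil$ resources joined by fewer than half the expected number of pairs. With $z=\max\{y,y'\}$, that expectation is $yy'd/|K|\ge z\ln^2k$. For given $u$ and $K$, the failure probability is thus at most $k^{20z}e^{-z\ln^2k/8}$. A union bound completes the proof. ∎

A *tiered game* is one supplied by Lemma 2.2, with $\varepsilon\le1/2$, in which:

1. There are at most $k$ agents, at most $k$ resources, and at most $k^{0.1}$ team–cell pairs. Nonzero degrees are at least $\sqrt k$.
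2. Each cell $K$ has at least $k^{0.9}$ resources, all of one value $v_K$, and $1\le v(K)\le2$.
3. Each cell belongs to a team with positive degree into it. Each team has at least twice as many agents as there are resources in its cells.

Take a maximal matching between each team and its cells. At least $k^{0.9}$ agents of the team are unmatched, so by (ii) fewer than $\varepsilon|K|$ resources of any cell $K$ are unmatched. Therefore

$$W^*\ge\tfrac12\,(\text{number of cells}).\tag{1}$$

Given a menu $S$, call $K$ *stocked* if $|S\cap K|\ge\varepsilon|K|$. An unstocked cell contributes at most $2\varepsilon$ to $W$. Call an agent of team $u$ *typical* if it has at least $\varepsilon d(u,K)/2$ actions in $S\cap K$ for every stocked $K$. At most $k^{0.6}\ln^2k$ agents are atypical. Each resource is worth at most $2k^{-0.9}$, so these agents contribute $o(1)$.

For a typical agent of team $u$, a stocked cell $K$ with $d(u,K)>0$, and any cell $K'$, property (i) and Lemma 2.1(c) give

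$$\Pr[a_i\in K']\le\frac{4\,d(u,K')}{\varepsilon\,d(u,K)}\times\begin{cases}e^{(v_{K'}-v_K)/\tau},&B=N,\\ e^{v_{K'}/\tau},&B=\emptyset.\end{cases}\tag{2}$$

## 3. Robust Menu and Temperature Selection

Throughout this section, $G\in\mathcal G_k$ is scaled so that $W^*=1$.

Our main procedure, *peeling*, repeatedly withdraws the resources that blind agents crowd onto. Fix $\tau$ and $S_0\subseteq O$. Let $x_j$, $Z_i^j$, and $F_j$ refer to the design $(S_j,\tau)$, and put

$$S_{j+1}=\{r\in S_j:x_j(r)<1\}.$$

Let $\mu_i$ be the least value in $\mathcal A_i\cap S_0$. Separating withdrawn and retained resources in $F_j$ gives

$$F_j\ge v(S_j\setminus S_{j+1})+\sum_{i:\,Z_i^j>0}\mu_i\frac{Z_i^{j+1}}{Z_i^j}.\tag{3}$$

Thus a round with small $F_j$ withdraws little value but removes most of the agents' choice weight.

**Lemma 3.1.** *Let $\emptyset\ne T\subseteq S_0$ and $D\ge1$. Suppose that the owner $i$ of each $r\in T$ has $\mu_i\ge v(r)/D$. For any integer $J\ge1$ and $\gamma\in(0,1/2]$, one of the following holds.*

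*(i) Some $j<J$ satisfies $F_j\ge\gamma v(T)/J$ and $v(S_0\setminus S_j)\le\gamma v(T)$.*

*(ii) The owner $i$ of some $r\in T\cap S_J$ satisfies*

$$\sum_{j<J}\frac{Z_i^{j+1}}{Z_i^j}\le D\qquad\text{and}\qquad\frac{e^{v(r)/\tau}}{Z_i^0}\le\left(\frac DJ\right)^J.$$

*Proof:* If some $j<J$ has $F_j\ge\gamma v(T)/J$, then the first such $j$ satisfies (i), by (3). Otherwise, summing (3) gives $v(T\cap S_J)\ge v(T)/2$ and

$$\sum_{r\in T\cap S_J}\frac{v(r)}D\sum_{j<J}\frac{Z_{i(r)}^{j+1}}{Z_{i(r)}^j}\le\frac{v(T)}2,$$

where $i(r)$ owns $r$. Some inner sum is therefore at most $D$. The arithmetic–geometric mean inequality gives $Z_i^J/Z_i^0\le(D/J)^J$, and $Z_i^J\ge e^{v(r)/\tau}$. ∎

We first treat resources of comparable value.

**Theorem 3.2.** *Let $k\ge16$ and $\eta\in(0,1)$. Suppose that the values in a nonempty set $T\subseteq O$ are within a factor $\Delta$ of one another. Then some design satisfies*

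$$\mathrm{Nom}\ge(1-\eta)\,v(T),\qquad\mathrm{Rob}\ge\frac{\eta^2}{20\Delta\ell}\,v(T).$$

*In particular, if all positive values in $G$ are within a factor $\Delta$, these bounds hold with $v(T)=1$.*

*Proof:* Let $w$ be the least value in $T$. Apply Lemma 3.1 with

$$S_0=T,\qquad\tau=\frac{\eta w}{2\ln k},\qquad D=\Delta,\qquad\gamma=\frac\eta2,\qquad J=\left\lceil\frac{4\Delta\ell}\eta\right\rceil\le\frac{5\Delta\ell}\eta.$$

For the owner $i$ of any $r\in T$,

$$e^{v(r)/\tau}/Z_i^0\ge k^{-1}e^{-(\Delta-1)w/\tau}\ge k^{-2\Delta/\eta}.$$

Since $D/J\le1/(4\ell)<(\ln k)^{-1/2}$, we have $(D/J)^J<k^{-2\Delta/\eta}$. This excludes (ii).

Take the design $(S_j,\tau)$ from (i). Lemma 2.1(a) gives the bound on $\mathrm{Rob}$. Lemma 2.1(b) gives $\mathrm{Nom}\ge(1-\eta/2)v(S_j)\ge(1-\eta)v(T)$. ∎

With arbitrary values, an owner can be distracted by resources much cheaper than its own. Removing these costs another factor of order $\ell$.

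**Lemma 3.3.** *Let $k\ge16$ and $\emptyset\ne T\subseteq O$.*

*(a) There is $T'\subseteq T$ with $v(T')\ge v(T)/(8\ell)$ such that the owner of each $r\in T'$ has no action in $T'$ worth less than $v(r)/\sqrt{\ln k}$.*

*(b) There is $S\subseteq T$ with $F(S,\infty)\ge v(T)/(80\ell^2)$, even if loads count only the owners of $T$.*

*Proof:* Put $D=\sqrt{\ln k}$ and $M=\lceil\log_D(2k)\rceil+1\le4\ell$. Give $r$ the class $\lfloor\log_Dv(r)\rfloor$. For some residue modulo $M$, the set $U\subseteq T$ of resources whose class has that residue satisfies $v(U)\ge v(T)/M$.

For each $r\in U$, mark the actions of its owner that lie in $U$ and have lower class than $r$. There are at most $k$ of them, each worth at most $v(r)/(2k)$. The unmarked part $T'$ of $U$ thus has value at least $v(U)/2$, which proves (a).

For (b), discard all agents other than the owners of $T$. Apply Lemma 3.1 to $T'$ with $S_0=T'$, $\tau=\infty$, $\gamma=1/2$, and $J=\lceil4\ell\rceil\le5\ell$. Since $D/J<(\ln k)^{-1/4}$, we have $(D/J)^J<1/k$. This excludes (ii), and (i) gives the claim. ∎

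**Theorem 3.4.** *For every $G\in\mathcal G_k$, the supremum of $\mathrm{Rob}$ over feasible designs is at least*

*(a) $(1-\nu)/(k-1)$, if $1/k\le\nu<1$;*

*(b) $c(1-2\nu)^4/(\sqrt k\ln^2k)$, if $k\ge16$ and $\nu<1/2$;*

*(c) $c\min\{\ell^{-2},k^{-4032\nu^2}\}$, if $k\ge16$ and $\nu\le2/3$.*

*The same lower bounds therefore hold for $\Phi_k(\nu)$.*

*Proof:* We prove the three bounds in turn.

*Part 1: bound (a).* Fix $0\le\delta<(1-\nu)/(k-1)$ and start with the menu $O$. While the current menu admits a profile with $W\le\delta$, withdraw the resources that this profile covers. Every non-idle agent loses an action in each round.

If $k-1$ rounds occur, every agent has at most one action left. The owners then cover the entire remaining menu, whose value is at least $1-(k-1)\delta>\nu>\delta$. The process therefore stops within $k-1$ rounds, at a menu $S$ with $v(S)>\nu$ on which every profile has $W>\delta$. By Lemma 2.1(b), a sufficiently small temperature is feasible.

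*Part 2: bound (b).* Put $\gamma=(1-2\nu)/4$. Let $\alpha$ be the least value such that the resources of $O$ worth at most $\alpha$ have total value at least $\gamma$. Set $\beta=\alpha\sqrt k$ and $H=\{r\in O:v(r)>\beta\}$, so that $|H|\le1/\beta$.

Let $P\subseteq H$ consist of the resources with load at least $1/\gamma$ under $(H,\infty)$. If $v(P)\ge\nu+\gamma$, Lemma 2.1(a) gives

$$\mathrm{Rob}(H,\infty)\ge(1-\gamma)v(P)\ge\max\{\nu,\gamma/2\},$$

and this design suffices. Assume that $v(P)<\nu+\gamma$. Then $U=\{r\in O:v(r)\ge\alpha\}\setminus P$ has value at least $1-\nu-2\gamma=\nu+2\gamma$.

Each pair $(i,r)$ with $r\in\mathcal A_i\cap(H\setminus P)$ contributes at least $1/k$ to a load, so there are at most $k/(\beta\gamma)$ such pairs. Hence at most $\gamma/(2\alpha)$ agents have more than $2\sqrt k/\gamma^2$ actions in $H\setminus P$. The resources worth at most $\alpha$ that are owned by the other agents have total value at least $\gamma/2$. Lemma 3.3(a) gives a subset $T$ of them with $v(T)\ge\gamma/(16\ell)$.

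Apply Lemma 3.1 with $S_0=U\cup T$, $D=\sqrt{\ln k}$, and $\tau=\gamma\alpha/\ln k$. Its hypothesis holds because every value in $U$ is at least every value in $T$.

Suppose that (ii) holds. In all but at most $eD$ rounds, $Z_i^{j+1}/Z_i^j\le1/e$, so $\lfloor\ln Z_i^j\rfloor$ strictly decreases. If $w$ is the agent's best remaining value, then

$$w/\tau\le\ln Z_i^j\le w/\tau+\ln k.$$

Either $w\le\beta$, or $w$ is one of at most $2\sqrt k/\gamma^2$ larger values. Since $\beta/\tau=\sqrt k\ln k/\gamma$, the integer $\lfloor\ln Z_i^j\rfloor$ has $O(\sqrt k\ln k/\gamma^2)$ possible values. Taking $J=\lceil C\sqrt k\ln k/\gamma^2\rceil$ therefore excludes (ii).

The design in (i) has

$$\mathrm{Rob}\ge\frac{\gamma v(T)}{2J}\ge\frac{c\gamma^4}{\sqrt k\ln^2k}.$$

It retains value at least $\nu+\gamma$ from $U$, and $\tau|U|\ln k\le\gamma$. Lemma 2.1(b) shows that it is feasible.

*Part 3: bound (c).* Part 1 with $\nu=2/3$ gives the guarantee $1/(3k)$ for all $\nu\le2/3$. This settles bounded $k$, and also $\nu\ge1/12$. Since $k^{4032\nu_1^2}=(\ln k)^{7/4}=O(\ell^2)$, the claim at $\nu_1$ implies the claim for smaller $\nu$. We may thus assume that $k$ is large and $\nu_1\le\nu\le1/12$. In this range,

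$$\nu/\ell\ge(\ln k)^{-3/2}/48\ge k^{-3456\nu^2}/48.\tag{4}$$

Put $J=\lfloor1/(12\nu)\rfloor\ge1/(24\nu)$. Choose weighted quantiles $\alpha\le\beta$ so that the resources of $O$ with values in each of $(0,\alpha]$, $[\alpha,\beta]$, and $[\beta,\infty)$ have total value at least $1/3$.

Suppose first that $\beta/\alpha\le k^{1/J}$. Divide $[\alpha,\beta]$ geometrically into $J$ intervals. One carries value at least $1/(3J)\ge4\nu$ and has endpoint ratio at most $k^{1/J^2}\le k^{576\nu^2}$. Theorem 3.2 with $\eta=1/2$ gives a feasible design with

$$\mathrm{Rob}\ge\nu k^{-576\nu^2}/(20\ell),$$

which suffices by (4).

Suppose instead that $\beta/\alpha>k^{1/J}$. Peel $S_0=\{r\in O:v(r)\ge\beta\}$ at $\tau=\infty$. If $F_j\ge2\nu$ for some $j<J$, that design has $\mathrm{Rob}\ge\nu$, which again suffices. Otherwise $v(S_J)\ge1/3-2J\nu\ge1/6$.

An agent with an action in $S_J$ has $Z_i^J/Z_i^0\ge1/k$, and hence $\sum_{j<J}Z_i^{j+1}/Z_i^j\ge Jk^{-1/J}$. By (3), the number of such agents is at most

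$$2\nu k^{1/J}/\beta\le1/(6\alpha).$$

The resources worth at most $\alpha$ whose owners have no action in $S_J$ therefore form a set $T$ with $v(T)\ge1/6$.

Take $S'\subseteq T$ from Lemma 3.3(b), and use the menu $S_J\cup S'$ with $\tau=\beta/(2\ln k)$. Lemma 2.1(b) gives $\mathrm{Nom}\ge v(S_J)/2\ge\nu$. For large $k$ we have $k^{1/J}\ge k^{12\nu_1}\ge2\ln k$, so $\tau\ge\alpha$. The owners of $T$ see only resources of $S'$, whose weights lie in $[1,e]$. Their probabilities $p_i$ are thus at least $1/e$ times the uniform ones, and $\mathrm{Rob}\ge1/(960e\ell^2)$. ∎

The last design shows how one temperature can serve two purposes. It is low relative to the valuable resources, which supply nominal efficiency, and high relative to the cheap ones, which supply robustness. Withdrawal keeps the first group from distracting the owners of the second.

## 4. Limits of Menu and Temperature Selection

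We now construct games that match these guarantees.

**Theorem 4.1.**

*(a) If $k/(2k-1)<\nu<1$, then $\Phi_k(\nu)\le(1-\nu)/(k-1)$. If the menu is required to be $\mathcal R$, the corresponding guarantee is at most $1/k$ for every $\nu$, and is zero for $\nu>1/k$.*

*(b) For fixed $\nu\in(1/3,1)$ and sufficiently large $k$, $\Phi_k(\nu)\le C\ln^3k/\sqrt k$.*

*(c) For $k\ge16$ and $\nu\le2/3$, $\Phi_k(\nu)\le C\min\{\ell^{-2},k^{-\nu^2/2048}\}$.*

*(d) For $k\ge16$, some game in $\mathcal G_k$ with all values equal has $\mathrm{Com}\le C/\ell$ under every design.*

*Proof:* We use four constructions. In Parts 2–4, $k$ is large; bounded $k$ in (c) and (d) is absorbed into $C$.

*Part 1: claim (a).* We modify the star-graph game of Hill et al. All agents can select $k-1$ *hubs*. The hub values are distinct, positive, sum to $h<1$, and lie within $\zeta$ of $h/(k-1)$. Each agent also has a private resource worth $(1-h)/n$. As $n\to\infty$, $W^*\to1$.

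Suppose that a menu retains $q$ hubs. If $q=0$ or $\tau\ge n^{-1/2}$, Lemma 2.1(c) and convexity in $q$ give

$$\begin{aligned}\mathrm{Nom}&\le\frac{qh}{k-1}+\frac{1-h}{q+1}+k\zeta+o(1)\\&\le\max\left\{1-h,\ h+\frac{1-h}k\right\}+k\zeta+o(1).\end{aligned}$$

When $\nu>k/(2k-1)$, this is below $\nu$ for $h$ slightly above $1-\nu$, small $\zeta$, and large $n$. A feasible design must then retain a hub and have $\tau<n^{-1/2}$.

The best retained hub exceeds every other retained resource in value by a gap $g>0$ independent of $n$. All blind agents select it, except with probability at most $nke^{-g\sqrt n}$. Hence $\mathrm{Com}\le h/(k-1)+\zeta+o(1)$, which proves the first assertion.

Without withdrawal, $q=k-1$. The same argument then allows arbitrarily small $h$ whenever $\nu>1/k$, so the guarantee is zero. Moreover, a blind agent selects its private resource with probability at most $1/k$ at every temperature. Thus $\mathrm{Com}\le h+1/k+o(1)$, and we let $h\to0$.

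*Part 2: claim (b).* Put $q=\lfloor\sqrt k/\ln k\rfloor$, $m=k^3$, $n=qm$, and $\varepsilon=\ln^2k/q$. There are three groups of resources, each of total value $1$:

1. $\lfloor k/2\rfloor$ hubs, available to everyone;
2. $m$ middle resources, forming one cell of Lemma 2.2 with degree $q$;
3. one private resource per agent, worth $1/n$.

If either of the first two groups has size $y$, give its $j$th resource the value $1/(2y)+(j-1/2)/y^2$. These values lie in $[1/(2y),3/(2y)]$ and are spaced $y^{-2}$ apart. Each agent has at most $k$ actions. After assigning agents to the hubs, a maximal matching covers all but at most $\varepsilon m$ middle resources. This uses $o(n)$ agents, so $W^*=3-o(1)$. Since $\nu>1/3$, nominal value $1+o(1)$ is infeasible.

Call the middle group stocked if at least $\varepsilon m$ of its resources are retained. In that case, let $T$ be the $\lceil\varepsilon m\rceil$ most valuable of them. All but at most $\varepsilon m$ agents have at least $\ln^2k/2$ actions in $T$. Lemma 2.1(c), applied to private resources, gives the following fact.

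$(*)$ If the middle group is unstocked or $\tau\ge1/n$, the middle and private resources together have nominal contribution at most $1+o(1)$.

Suppose that $\tau\ge1/m$. If fewer than $k/\ln k$ hubs are retained, they contribute $o(1)$, and $(*)$ makes the design infeasible. Otherwise, Lemma 2.1(c) bounds the contribution of the other two groups by

$$n\cdot\frac{e^2(2q+1)\ln k}k\cdot\frac3{2m}=O\!\left(\frac{q^2\ln k}k\right)=o(1),$$

and the design is again infeasible. Every feasible design therefore has $\tau<1/m$.

If it retains a hub, the best one leads every other retained resource by at least $k^{-2}>k\tau$. All blind agents select that hub except with probability $nke^{-k}$, so $\mathrm{Com}=O(1/k)$.

If it retains no hub, $(*)$ forces the middle group to be stocked and $\tau<1/n$. Let $w$ be the least value in $T$. Except with probability $nk\cdot k^{-10}\le k^{-5}$, every blind agent with an action in $T$ selects a resource worth more than $w-10\ln k/n$. No private resource qualifies, and at most

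$$|T|+10m^2\ln k/n=O(\varepsilon m)$$

retained middle resources do. The other agents cover at most $\varepsilon m$ resources. Thus $\mathrm{Com}=O(\varepsilon)=O(\ln^3k/\sqrt k)$.

*Part 3: the bound $C\ell^{-2}$ and claim (d).* Put

$$L=\lfloor\ell/140\rfloor,\qquad D=L^7,\qquad\varepsilon=L^{-2},\qquad n_t=\lceil k^{0.9}\rceil D^t.$$

There are cells $(t,h,g)\in\{1,\dots,L\}^3$, and $t$ is called the *tier*. Cell $(t,h,g)$ has $n_t$ resources, each worth

$$\frac1{n_t}\left(1+\frac{(h-1)L+g}{L^2}\right).$$

Tier $t$ belongs to team $t$, which has $2L^2n_t$ agents. This team has degree $\sqrt kD^h$ into $(t,h,g)$, degree $\sqrt kD^{L+1}$ into every cell of a later tier, and degree zero into earlier tiers. Since $D^L\le k^{0.05}$, this is a tiered game. By (1), $W^*\ge L^3/2$.

Fix any design, and let all agents be blind. Unstocked cells contribute at most $2L$. Agents selecting outside their own tier contribute at most $4L^3/D$.

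Call a cell *starved* if every typical agent of its team selects from it with probability at most $4e^2/(\varepsilon D)$. Those agents cover expected value at most $16e^2L^4/D$ in a starved cell, and hence $O(1)$ in all starved cells. It remains to count the cells that are stocked and not starved, which we call *active*.

In any tier, compare with the most valuable stocked cell using (2). Every cell with smaller $h$ is starved, so the tier has at most $L$ active cells. There are three temperature ranges.

- If $\tau\ge1/n_t$ and a later tier has a stocked cell, comparison with that cell starves all of tier $t$. At most one tier in this range has active cells.
- If $\tau\le1/(Dn_t)$, consecutive values in tier $t$ differ by at least $L^5\tau$. Since $e^{-L^5}\le1/D$, only the most valuable stocked cell of the tier can be active.
- At most one tier satisfies $1/(Dn_t)<\tau<1/n_t$.

There are thus at most $3L$ active cells. Therefore $E[W]=O(L)$ and $\mathrm{Com}=O(L^{-2})$.

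For (d), keep only tier $1$ and its team, and give every resource the value $1/n_1$. A stocked cell with the largest $h$ still starves all cells with smaller $h$. Now $E[W]=O(L)$ and $W^*\ge L^2/2$.

*Part 4: the remaining bound in (c).* Let $\nu>0$, and put

$$s=\lceil15/\nu\rceil\le16/\nu,\qquad M=\lfloor k^{1/(8s^2)}\rfloor.$$

If $M<3\ln k$, then $k^{\nu^2/2048}\le3\ln k+1\le\ell^2$, and Part 3 suffices. Assume that $M\ge3\ln k$, which implies $M\ge s$.

Set $\varepsilon=1/M$, $Q=M^{2s+8}$, and $n_t=\lceil k^{0.9}\rceil M^{2t}$. For $1\le t\le s$ and $1\le g\le M$, cell $(t,g)$ has $n_t$ resources worth $(1+g/M)/n_t$ each. A single team of $4Mn_s$ agents has degree $\sqrt kQ^t$ into this cell. Since $s\ge23$, we have $Q^s\le k^{0.3}$ and $M^{2s+1}\le k^{0.02}$. This is therefore a tiered game, with $W^*\ge sM/2$. Unstocked cells contribute at most $2s$.

Call tier $t$ *cold* if $\tau\le1/(M^2n_t)$ and *hot* if $\tau\ge1/n_t$. At most one tier is neither.

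Suppose that no cold tier has a stocked cell, and consider nominal communication. The intermediate tier and the last tier containing a stocked cell contribute at most $4M$ together. Every other stocked cell lies in an earlier, hot tier $t$. By (2), typical agents cover expected value at most

$$4Mn_s\cdot\frac{4e^2M}Q\cdot\frac2{n_t}\le\frac{32e^2}{M^6}$$

in that cell. Hence $E[W]\le4M+2s+o(1)\le7M$, and $\mathrm{Nom}\le14/s<\nu$.

A feasible design therefore has a stocked cell in a cold tier. Its most valuable stocked cell $K$ then lies in a cold tier as well, so every cheaper resource is worth at most $v_K-M\tau$. A typical blind agent selects a cheaper resource with probability at most $ke^{-M}\le k^{-2}$. All cells of greater resource value are unstocked. Consequently $E[W]\le2+2s+o(1)\le3s$, and

$$\mathrm{Com}\le6/M\le12\,k^{-\nu^2/2048}.\qquad∎$$

Part 4 explains the exponent $\nu^2$. About $1/\nu$ tiers are needed to force a stocked tier to be cold. To prevent hot tiers from being covered by chance, each degree ratio must exceed the entire range of tier sizes, which is $M^{\Theta(1/\nu)}$. The action sets therefore need $M^{\Theta(1/\nu^2)}$ elements.

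The games in Parts 3 and 4 have at most $k$ agents. Section 3 uses only menus inside $O$, and $|O|\le n$. Theorems 3.2, 3.4(c), and 4.1(c,d) thus also hold for games with at most $k$ agents and unrestricted action sets.

## 5. Conclusion

Withdrawing resources makes the guarantee of Hill et al. uniform over games with $k$ actions per agent. For nominal requirements above $k/(2k-1)$, the tradeoff is exactly linear. Just below $1/2$, the guarantee jumps from order $1/k$ to roughly $k^{-1/2}$, and it reaches order $(\ln\ln k/\ln k)^2$ as the requirement vanishes. The polynomial losses require widely separated resource values.

We have not determined the exact exponent for $0<\nu\le1/3$, or the best dependence on $\eta$ and $\Delta$ in Theorem 3.2. The constants are not optimized, and the results concern stationary behavior rather than convergence time.
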